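# The Implicit Bias of Gradient Flow on Adversarial Spheres: An Exact Threshold and a Scaling Law for Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which classifier standard training selects on the adversarial spheres problem, and how robust it is. We study the quadratic network of Gilmer et al., with all parameters trained on $n$ samples in dimension $d$. First, we prove that gradient flow converges to the global solution of a semidefinite program. Second, we show that this solution undergoes an all-or-nothing transition at $n=d(d+1)$. It is either exactly the spherical classifier or it ignores a nonzero subspace of inputs, and we give the probability of each outcome in closed form. Third, for $d^{13/9}\le n\le d^2/(\log d)^{11}$, the test error is superpolynomially small, yet the mean distance to an adversarial example on the data manifold is $\Theta((n/d^2)^{3/10})$. The quadratic sample cost is due to the implicit bias: a convolutional architecture or a spectral regularizer recovers the spherical classifier from $O(d)$ samples.

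## 1 Introduction

An overparametrized model can fit its training data in many ways, and the optimizer chooses among them. For linear networks, Faghri et al. [1] showed that this choice determines the attack against which the trained model is maximally robust. For non-linear networks, general results identify the limit of training only as a stationary point of a non-convex problem [3–5]. This makes it hard to say how much data standard training needs to become robust.

The adversarial spheres of Gilmer et al. [2] isolate this question. The task is to tell two concentric spheres apart, and a small quadratic network can solve it perfectly. Trained on a finite sample, however, the network has a test error too small to measure and still errs close to typical inputs. Faghri et al. attribute this to the implicit bias of gradient descent and leave its characterization open [1, Related work].

Our main contribution is to characterize this bias and its robustness.

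- Gradient flow converges to the separating ellipsoid of maximum ratio (Theorem 3.1). We prove both convergence and global optimality at finite width.
- This ellipsoid is the ground truth exactly when the sample is too large for a quadratic form to memorize the labels from the *directions* of the inputs. The transition is at $n=d(d+1)$ and has width $\Theta(d)$, whatever the gap between the spheres (Theorem 3.2).
- Accuracy needs only $n\gg d$, but the adversarial distance tends to zero whenever $d\ll n\ll d^2$. Over a polynomial range of sample sizes it follows a power law with exponent $3/10$ (Theorem 3.3).

We also show that changing the architecture (Corollary 1) or the regularizer (Proposition 4.1) reduces the sample cost of perfect robustness on the manifold to $O(d)$.

## 2 Adversarial Spheres and Maximum Ratio Classifiers

Fix $R>1$ and $d\ge2$. Let $u_1,\dots,u_n$ be uniform on the unit sphere of $\mathbb R^d$, and let $y_1,\dots,y_n$ be uniform signs, all independent. Set $x_i=u_i$ if $y_i=-1$ and $x_i=Ru_i$ if $y_i=+1$. The two classes have index sets $I_\pm$ and sizes $n_\pm$. For matrices, $\|\cdot\|$ is the operator norm and $\langle\cdot,\cdot\rangle$ is the trace inner product.

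**Definition 2.1 (Quadratic Network [2]).** The network and its training loss are
$$\varphi(x)=w\|Wx\|^2+b,\qquad \mathcal L=\sum_i\zeta(y_i\varphi(x_i)),$$
where $W\in\mathbb R^{h\times d}$, $h\ge d$, and $\zeta$ is the exponential or logistic loss. Gradient flow on $(W,w,b)$ is *regular* if $W(0)$ has rank $d$ and, at some time, $w>0$ and either $2w^2>\|W\|_F^2$ or $\mathcal L<\zeta(0)$.

The first alternative can be imposed at initialization, without seeing the data. The second is the usual assumption that training reaches interpolation.

When $b<0$, the prediction is $\operatorname{sign}(x^\top Bx-1)$ with $B=wW^\top W/|b|$. The *ground-truth classifier* is
$$B_0=\frac{2}{1+R^2}I.$$
It makes no error on either sphere. It also resists all $\ell_2$ perturbations shorter than $(R-1)/4$, which is half of the largest possible radius.

**Definition 2.2 (Error and Adversarial Distance).** For a classifier, $\mathrm{err}_+$ is the uniform measure of its errors on the outer sphere, counting ties as errors. The quantity $\mathrm{dist}_+$ is the mean distance from a uniform point of that sphere to those errors. Define $\mathrm{err}_-$ and $\mathrm{dist}_-$ in the same way on the inner sphere, and let $\mathrm{err}$ and $\mathrm{dist}$ be the averages over the two classes.

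**Definition 2.3 (Maximum Ratio Classifier).** A maximum ratio classifier is a solution of
$$\max_{B\succeq0}\ \mu(B),\qquad \mu(B)=\min_i y_i(x_i^\top Bx_i-1). \tag{1}$$

Optimizing the scale of $B$ gives margin $(\Lambda-1)/(\Lambda+1)$, where $\Lambda=\min_{I_+}x_i^\top Bx_i/\max_{I_-}x_i^\top Bx_i$. Thus (1) maximizes the ratio $\Lambda$. The ground truth has margin $\mu_0=(R^2-1)/(R^2+1)$.

For a probability vector $p$, put $M(p)=\sum_ip_iy_ix_ix_i^\top$ and $\nu(p)=-\sum_ip_iy_i$. We use two identities throughout:
$$\sum_ip_iy_i(x_i^\top Bx_i-1)=\langle M(p),B\rangle+\nu(p),\qquad \operatorname{tr}M(p)=\frac{R^2+1}{2}\,(\mu_0-\nu(p)). \tag{2}$$

## 3 Implicit Robustness of Gradient Flow

### 3.1 Fully-Connected Quadratic Networks

**Theorem 3.1 (Implicit Bias on Adversarial Spheres).** *For almost every sample with $n_-\ge d$ and $n_+\ge1$, problem (1) has a unique solution $B^*$, and $\operatorname{rank}B^*\le\sqrt{2n}$. Along every regular gradient flow, $\mathcal L\to0$, $b\to-\infty$, and $wW^\top W/|b|\to B^*$.*

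The proof is in Appendix A. We use this result to locate the sample size at which training finds the ground truth.

**Theorem 3.2 (Exact Robustness Threshold).** *Let $D=d(d+1)/2$. The ground truth $B_0$ solves (1) with probability exactly*
$$\Pr\{\mathrm{Bin}(n-1,\tfrac12)\ge D\}. \tag{3}$$
*On this event, almost surely, every regular gradient flow converges to $B_0$. Otherwise every solution of (1) is singular, and so misclassifies the outer sphere along its kernel.*

*Proof.* Call the sample *memorizable* if some symmetric $C$ satisfies $y_iu_i^\top Cu_i>0$ for all $i$. In that case any $B\succ0$ is improved by adding a small positive multiple of $C$, so every solution is singular.

If the sample is not memorizable, Gordan's alternative gives a probability vector $p$ with $M(p)=0$. By (2), $\mu(B)\le\nu(p)=\mu_0$ for all $B$, so $B_0$ is optimal. Each class also spans $\mathbb R^d$, since a generic $v$ orthogonal to one class would give a memorizing form $\pm(vv^\top-\epsilon I)$. Hence Theorem 3.1 applies.

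A nonzero quadratic form vanishes on a null subset of the sphere. So the matrices $u_iu_i^\top$ are almost surely in general position in a space of dimension $D$. By Cover's counting theorem [6], linear functionals realize exactly $2\sum_{j<D}\binom{n-1}{j}$ sign patterns on them. The labels are uniform and independent of the directions, which gives (3). ∎

For $n=d(d+1)+td$, the probability (3) tends to the standard normal distribution function at $t$. Both theorems, and their proofs, hold for any law of the directions that has a density on the sphere.

### 3.2 A Scaling Law below the Threshold

From now on, $c$ and $C$ denote positive constants depending only on $R$, and the same holds for constants implicit in $\lesssim$ and $\asymp$. "With high probability" means with probability tending to one as $d\to\infty$.

**Theorem 3.3 (Accurate but Not Robust).** *With high probability, the limit $B^*$ of gradient flow has the following properties.*

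*(i) If $Cd\le n\le cd^2$, then*
$$\mathrm{err}\lesssim e^{-c\sqrt{n/d}},\qquad (n/d^2)^{1/2}\lesssim\mathrm{dist}\lesssim(n/d^2)^{1/4}.$$

*(ii) If $d^{13/9}\le n\le d^2/(\log d)^{11}$, then*
$$\mathrm{dist}\asymp\mathrm{dist}_+\asymp\Big(\frac n{d^2}\Big)^{3/10},\qquad \log\frac1{\mathrm{err}_+}\asymp\frac{(\operatorname{tr}B^*)^2}{\|B^*\|_F^2}\asymp\frac{n^{3/5}}{d^{1/5}}.$$

The proof is in Appendix B. The following heuristic explains the exponent. To gain margin, the classifier aligns with the leading $r$ eigenvectors of the difference between the two sample covariances of the directions, a matrix that is pure noise. Using $r$ eigenvectors loses a fraction $(r/d)^{2/3}$ of the gain, because the spectrum has a square-root edge. Equalizing the $n$ margins with $dr$ parameters loses a fraction $n/(dr)$. The two losses balance at $r=n^{3/5}d^{-1/5}$, and an attack removes these $r$ coordinates at cost $\sqrt{r/d}$.

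By isoperimetry, every classifier with $\mathrm{err}_+\le1/2$ has $\mathrm{dist}_+\lesssim\sqrt{\log(1/\mathrm{err}_+)/d}$ [2]. Gilmer et al. observed, on the inner sphere, that trained networks nearly attain the corresponding bound. Part (ii) proves that gradient flow attains it on the outer sphere, up to a constant.

### 3.3 Convolutional Quadratic Networks

Now let $Wx$ be the circular convolution of $x$ with one full-length filter, normalized by $d^{-1/2}$ as in [1]. Gradient flow acts on the filter, $w$ and $b$.

**Corollary 1 (Convolution Lowers the Threshold).** *On an event of probability $\Pr\{\mathrm{Bin}(n-1,\frac12)\ge\lfloor d/2\rfloor+1\}$, every regular gradient flow of the convolutional network converges to $B_0$. For almost every other sample containing both labels, all limit points are singular.*

The proof is in Appendix A.3. The threshold falls from $d^2+O(d)$ to $d+O(\sqrt d)$.

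### 3.4 Finite Training Time

The finite-sample experiment of [2] used Adam with $d=500$ and $n=10^6$, about four times our threshold of $250{,}500$. The imperfect network found there is therefore not explained by the limit of gradient flow. Training time is a second obstacle, and it persists above the threshold.

**Proposition 3.4 (Robustness Can Arrive Late).** *Take the exponential loss, $d$ even and $2\le n\le e^{cd}$. There is a data-independent initialization for which, with high probability, the flow is regular and the network errs on the spheres at least until $\mathcal L\le e^{-c\sqrt d}$.*

The proof is in Appendix A.4.

## 4 Explicit Regularization

The model $x^\top Ax+b$ is linear in $(A,b)$. Vanishing regularization by a norm therefore selects the maximum margin classifier for that norm, when it is unique ([7], as extended in [1]). A suitable norm avoids the quadratic sample cost.

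**Proposition 4.1 (Spectral Regularization).** *If $n\ge Cd$, then with high probability the ground truth is the unique maximum margin classifier for the norm $\|A\|+|b|$ on pairs with $A$ symmetric.*

*Proof.* Let $p$ be uniform within each class, with mass $2/(R^2+3)$ on $I_+$ and $(R^2+1)/(R^2+3)$ on $I_-$. For large $C$, both class averages of $d\,u_iu_i^\top$ are close to $I$. Since $2R^2>R^2+1$, we get $M(p)\succ0$. Also $\operatorname{tr}M(p)=\nu(p)$. Hence
$$\min_iy_i(x_i^\top Ax_i+b)\le\langle M(p),A\rangle-b\,\nu(p)\le\nu(p)(\|A\|+|b|).$$
Equality holds exactly when $A=\|A\|I$, $b\le0$ and all margins are equal. These are the nonnegative multiples of $(B_0,-1)$. ∎

## 5 Related Work

**Implicit bias.** Homogeneous networks converge in direction to stationary points of a margin problem [3, 4]. The output bias makes our network non-homogeneous. The closest result is that of Kunin et al. [5], who found that such networks implicitly minimize only their highest-rate parameters, here $|b|$. They assume interpolation and convergence of the normalized parameters, and conclude first-order stationarity. Theorem 3.1 proves convergence and global optimality. Our proof borrows the monotone smoothed margin from [3, 5]. The idea that a violated dual constraint forces growth appears in [8, 9], under convergence assumptions. Our dimension count is in the spirit of [10, 11].

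**Implicit bias and robustness.** Vardi et al. [12] and Frei et al. [13] proved that gradient flow selects non-robust ReLU networks on nearly orthogonal points or clusters. Schmidt et al. [14] showed that robust learning can require more data for every algorithm. Our gap has a different cause, since Proposition 4.1 removes it. Bachmann et al. [15] studied adversarial spheres in the kernel regime, in connection with uniform convergence.

**Quadratic networks and ellipsoids.** Maximum ratio separation by ellipsoids goes back at least to Glineur [16]. Recovery thresholds for quadratic teacher–student regression are studied in [17, 18]. The ellipsoid fitting threshold $d^2/4$, recently established in [19–21], concerns the feasibility of interpolating unlabelled points.

**Exponents from spectral edges.** Balancing a spectral edge against a finite-rank correction is an idea from vector spin glasses [22, 23]. See [24, 25] for recent rigorous work on the ranks of other random semidefinite programs. Defilippis et al. [26] obtain an overfitting term of order $(n/d^2)^{2/5}$ in noisy quadratic regression, by a heuristic extension of state evolution. The same scale appears in Appendix B. There we must handle $n\gg d$ rank-one inequality constraints whose data also generate the objective.

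## 6 Conclusion

On adversarial spheres, gradient flow gains margin by fitting accidental correlations between directions and labels. Once $n\gg d$ this costs little accuracy, but it creates adversarial examples. The effect disappears exactly when no quadratic form can fit the labels from the directions alone.

**Limitations.** Our results concern gradient flow and quadratic activations, and do not cover the ReLU experiments of [2]. The exponent $3/10$ is proved only in the range of Theorem 3.3(ii). Its upper bound holds on both spheres, but the matching lower bound is proved only for the outer sphere and the class average.

## References

[1] F. Faghri, S. Gowal, C. Vasconcelos, D. Fleet, F. Pedregosa, N. Le Roux. Bridging the gap between adversarial robustness and optimization bias. arXiv:2102.08868.

[2] J. Gilmer et al. Adversarial spheres. arXiv:1801.02774.

[3] K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR 2020.

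[4] Z. Ji, M. Telgarsky. Directional convergence and alignment in deep learning. NeurIPS 2020.

[5] D. Kunin, A. Yamamura, C. Ma, S. Ganguli. The asymmetric maximum margin bias of quasi-homogeneous neural networks. arXiv:2210.03820.

[6] T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. IEEE Trans. Electronic Computers, 1965.

[7] S. Rosset, J. Zhu, T. Hastie. Margin maximizing loss functions. NIPS 2003.

[8] S. Gunasekar, J. Lee, D. Soudry, N. Srebro. Characterizing implicit bias in terms of optimization geometry. ICML 2018.

[9] L. Chizat, F. Bach. Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. COLT 2020.

[10] G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. Math. Oper. Res., 1998.

[11] N. Boumal, V. Voroninski, A. Bandeira. The non-convex Burer–Monteiro approach works on smooth semidefinite programs. NIPS 2016.

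[12] G. Vardi, G. Yehudai, O. Shamir. Gradient methods provably converge to non-robust networks. arXiv:2202.04347.

[13] S. Frei, G. Vardi, P. Bartlett, N. Srebro. The double-edged sword of implicit bias. arXiv:2303.01456.

[14] L. Schmidt et al. Adversarially robust generalization requires more data. arXiv:1804.11285.

[15] G. Bachmann, S.-M. Moosavi-Dezfooli, T. Hofmann. Uniform convergence, adversarial spheres and a simple remedy. ICML 2021.

[16] F. Glineur. Pattern separation via ellipsoids and conic programming. Thesis, Mons, 1998.

[17] S. Sarao Mannelli, E. Vanden-Eijnden, L. Zdeborová. Optimization and generalization of shallow neural networks with quadratic activation functions. NeurIPS 2020.

[18] S. Martin, G. Biroli, F. Bach. High-dimensional analysis of gradient flow for extensive-width quadratic neural networks. arXiv:2601.10483.

[19] T. Misiakiewicz, G. Wen. The sharp SAT/UNSAT phase transition in random ellipsoid fitting. arXiv:2608.10184.

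[20] S. de la Cerda, A. Potechin, M. Tulsiani, J. Xu. Sharp phase transition for ellipsoid fitting. arXiv:2608.12415.

[21] F. Koehler, Y. Sohn. Universality and sharp thresholds for ellipsoid fitting. arXiv:2608.27372.

[22] M. Hastings. Ground state and spin-glass phase of the large-N infinite-range spin glass via supersymmetry. J. Stat. Phys., 2000.

[23] T. Aspelmeier, M. Moore. Generalized Bose–Einstein phase transition in large-m component spin glasses. Phys. Rev. Lett., 2004.

[24] A. Bhardwaj, V. Narayanan. Optimal solution ranks in the Max-Cut semidefinite relaxation. arXiv:2610.34324.

[25] Optimal rank and stability of random semidefinite programs. arXiv:2612.48601.

[26] L. Defilippis et al. Scaling laws and spectra of shallow neural networks in the feature learning regime. arXiv:2509.24882.

[27] R. Vershynin. *High-Dimensional Probability*. 2018.

[28] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. 2013.

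[29] I. Dumitriu, A. Edelman. Matrix models for beta ensembles. J. Math. Phys., 2002.

[30] L. Erdős, H.-T. Yau, J. Yin. Rigidity of eigenvalues of generalized Wigner matrices. Adv. Math., 2012.

## Appendix A. Proofs for the Training Dynamics

### A.1 Stationary Pairs

Call $(B,p)$ *stationary* if $B\succeq0$, $\mu(B)>0$, $M(p)B=0$, and $p$ is a probability vector supported on the indices attaining the minimum in $\mu(B)$.

**Lemma A.1.** *For almost every sample with $n_-\ge d$ and $n_+\ge1$, the following hold. A stationary pair with $B$ nonsingular has $B=B_0$. Only finitely many stationary pairs have $B$ singular. Every stationary $B$ has rank at most $\sqrt{2n}$.*

*Proof.* Condition on the labels. Almost surely, any $d$ or fewer of the $u_i$ are linearly independent, and so are any $D$ or fewer of the $u_iu_i^\top$.

We need one more generic property. Let $J$ consist of $D+1$ indices and contain both labels. If $u_i^\top Bu_i$ is constant on each class within $J$, then $B$ is a multiple of $I$. Indeed, after subtracting a multiple of $I$ and rescaling, any other solution has values $0$ and $1$ on the two classes. Remove an index $j$ so that both labels remain. The other $D$ equations determine a non-scalar $B$ independent of $u_j$, and the last equation then has probability zero.

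Let $(B,p)$ be stationary, with $J=\operatorname{supp}p$ and $\mu=\mu(B)$. The inner points span $\mathbb R^d$ and $B\ne0$, so $\mu<1$. Thus $x_i^\top Bx_i=1+y_i\mu>0$ on $J$. The equation $M(p)B=0$ then forces $J$ to contain both labels and to have more than $d$ elements.

If $B$ is nonsingular, then $M(p)=0$, so $|J|>D$. Hence $B$ is scalar, and so equals $B_0$. If $B$ is singular, the generic property gives $|J|\le D$.

Fix $J$ with $d<|J|\le D$, and a rank $1\le k<d$. For the moment, let $(x_i)_{i\in J}$ be *arbitrary* vectors spanning $\mathbb R^d$. Consider the semialgebraic set of tuples $(x_J,B,\mu,p_J)$ in which $B\succeq0$ has rank $k$, $\mu\in(0,1)$, $p_J$ is a positive probability vector, and
$$x_i^\top Bx_i=1+y_i\mu\quad(i\in J),\qquad M(p)B=0.$$
These conditions are invariant under linear changes of coordinates.

The pair $(B,\mu)$ has $kd-k(k-1)/2+1$ degrees of freedom. Fix it, and choose coordinates in which $B$ projects onto the first $k$ coordinates. Write $\sqrt{p_i}\,x_i=(v_i,h_i)\in\mathbb R^k\times\mathbb R^{d-k}$. These vectors determine $p_i=\|v_i\|^2/(1+y_i\mu)$ and $x_i$. The remaining conditions are
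$$\sum_i y_iv_iv_i^\top=0,\qquad\sum_i y_ih_iv_i^\top=0,\qquad\sum_i p_i=1.$$
The $v_i$ span $\mathbb R^k$, so the first two equations have surjective differential, of rank $k(k+1)/2+k(d-k)$. The third fixes the overall scale. The total dimension is therefore at most $d|J|$.

It follows that the set $\mathcal N$ of configurations $x_J$ admitting infinitely many $(B,\mu,p_J)$ is Lebesgue null. It is also invariant under $GL_d$.

To return to the spheres, consider the map $(T,x_J)\mapsto(Tx_i)_{i\in J}$, where $T\in GL_d$ and each $x_i$ lies on its sphere. This map is a submersion wherever the $x_ix_i^\top$ are independent, because varying $T$ then changes the radii arbitrarily. As $|J|\le D$, this holds almost everywhere. The preimage of $\mathcal N$ is thus null. By invariance, $\mathcal N$ meets the product of spheres in a null set. This proves finiteness.

Finally, if $k=\operatorname{rank}B$ satisfies $k(k+1)/2>n$, some nonzero symmetric $C$ supported on the range of $B$ has $x_i^\top Cx_i=0$ for all $i$. Then $(B+\epsilon C,p)$ is stationary for all small $\epsilon$, a contradiction. ∎

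### A.2 Proof of Theorem 3.1

In this subsection, constants may depend on the sample and the trajectory.

The flow preserves $\|W\|_F^2-2w^2$ and, since $W$ solves a linear equation, the rank of $W$. Under the first regularity condition, $w$ stays bounded below by a positive constant. Under the second, all margins stay bounded below by a positive constant. Comparing points from the two classes then bounds $|w|\|W\|_F^2$ below, and conservation gives the same conclusion. After shifting time, we thus have $w\asymp1+\|W\|_F$.

Put $A=wW^\top W$, $\beta=-b$, $m_i=y_i\varphi(x_i)$, and $p_i=|\zeta'(m_i)|/\sum_j|\zeta'(m_j)|$. Change time by $ds=\sum_j|\zeta'(m_j)|\,dt$. With $M=M(p)$, $\nu=\nu(p)$, and primes on the parameters denoting $d/ds$,
$$\beta'=\nu,\qquad W'=2wWM,\qquad w'=\langle M,W^\top W\rangle.$$

Let $v^2=w'^2+\|W'\|_F^2$ and $\gamma=-\log\mathcal L-\mathcal L$. Both losses satisfy $|\zeta'|\ge\zeta/(1+\zeta)$, so
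$$\gamma'\ge\nu^2+v^2. \tag{4}$$
Since the loss is bounded, $e^{-m_i}\asymp\zeta(m_i)\asymp|\zeta'(m_i)|$. Thus $m_i=\gamma-\log p_i+O(1)$, and
$$\langle M,A\rangle+\beta\nu=\sum_ip_im_i=\gamma+O(1)=\min_im_i+O(1). \tag{5}$$

The inner points span $\mathbb R^d$ and satisfy $\beta-x_i^\top Ax_i\ge\gamma-O(1)$. Consequently,
$$\gamma\le\beta+O(1),\qquad w^3\lesssim1+\operatorname{tr}A\lesssim1+|\beta|\lesssim1+s. \tag{6}$$
In particular $s\to\infty$, because bounded $s$ would bound the parameters and keep $ds/dt$ away from zero.

**Step 1: the loss vanishes.** By (2),
$$(\log\det W^\top W)'=4w\operatorname{tr}M=2(R^2+1)\,w\,(\mu_0-\nu). \tag{7}$$
If $\gamma$ were bounded, (4) would give $\int\nu^2ds<\infty$. By (6) and Cauchy–Schwarz, $\int_0^sw|\nu|=O(s^{5/6})$. Then (7) makes the log-determinant grow at least linearly, contradicting (6). Hence $\gamma\to\infty$ and $\beta\to\infty$.

**Step 2: the margin converges.** Let $\psi=\gamma/\beta$, which eventually lies in $(0,2)$. Since $\langle M,A\rangle=ww'$, (5) and (6) give $|\nu-\psi|\lesssim\beta^{-2/3}v+\beta^{-1}$. Therefore $|\psi(\nu-\psi)|\le v^2/2+C\psi^2/\gamma$. By (4),
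$$\gamma\,(\log\psi)'\ge v^2+(\nu-\psi)^2+\psi(\nu-\psi),\qquad \psi^2\le2\gamma'+2(\nu-\psi)^2.$$
For large $s$, these inequalities imply
$$(\log\psi-C/\gamma)'\ge v^2/(2\gamma).$$
So $\psi$ tends to some $\mu_\infty>0$, and $\int^\infty v^2/\beta\,ds<\infty$. The matrix $B=A/\beta$ is bounded, and $\mu(B)\to\mu_\infty$ by (5). As an outer point is classified correctly, $w^3\asymp\operatorname{tr}A\asymp\beta$.

**Step 3: the classifier converges.** Put $d\tau=w\,ds$ and $\chi=\operatorname{tr}(MBM)$. Since $v^2\ge4w\beta\chi$, we have $\int^\infty\chi\,d\tau<\infty$. Moreover,
$$\frac{dB}{d\tau}=2(MB+BM)+\Big(\frac{\langle M,A\rangle}{w^3}-\frac\nu{w\beta}\Big)B=O(\sqrt\chi)+o(1).$$
Thus the variation of $B$ on $[\tau,\tau+1]$ tends to zero. Every limit point $B_\infty$ is therefore approached along times at which $\chi\to0$ and $p$ converges to some $p_\infty$.

The pair $(B_\infty,p_\infty)$ is stationary: $\chi\to0$ gives $M(p_\infty)B_\infty=0$, and (5) gives the support condition. The set of limit points is connected, and it is finite by Lemma A.1. Hence $B\to B_\infty$.

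**Step 4: the limit is globally optimal.** We show that $M_\infty=M(p_\infty)\preceq0$. If $B_\infty$ is nonsingular, then $M_\infty=0$.

Otherwise, the vectors $p$ for which $(B_\infty,p)$ is stationary form a finite convex set, so $p_\infty$ is unique. By compactness, $p$ is close to $p_\infty$ whenever $\tau$ is large and $\chi$ is small. It follows that $\int_\tau^{\tau+1}\|M-M_\infty\|\to0$. The unit-time propagators of $dz/d\tau=2Mz$ therefore converge to $e^{2M_\infty}$.

Suppose that $M_\infty$ has a positive eigenvalue, and let $P$ project onto the span of its eigenvectors with positive eigenvalues. Eventually each propagator preserves the cone $\|Pz\|\ge\|(I-P)z\|$, and on this cone it multiplies $\|Pz\|$ by at least a fixed factor greater than one. So some solution grows exponentially in $\tau$. But the rows of $W$ span all solutions, and $\|W\|_F=O(\tau^{1/3})$ by (6). This is a contradiction.

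Now (2) gives, for every $B\succeq0$,
$$\mu(B)\le\langle M_\infty,B\rangle+\nu(p_\infty)\le\nu(p_\infty)=\mu(B_\infty).$$
Equality makes $(B,p_\infty)$ stationary. The solutions of (1) thus form a finite convex set, which is a single point. The rank bound is in Lemma A.1. ∎

### A.3 Proof of Corollary 1

The map from the filter to the circulant matrix $W$ is an isometry for the Frobenius norm. So the equations of A.2 hold with $M(p)$ replaced by its orthogonal projection onto the symmetric circulants. This space has dimension $D'=\lfloor d/2\rfloor+1$ and contains $I$, so (2) still holds for $B$ in it.

An inner point almost surely has no zero Fourier coefficient, and one such point suffices for (6). Steps 1–3 then show that every limit point is stationary with margin $\mu_\infty$. This conclusion did not use Lemma A.1.

By (5), $\nu=\mu_\infty+o(1)+O(\sqrt\chi)$. Integrating (7) in $\tau$ and using (6) gives $\mu_\infty\ge\mu_0$.

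If a circulant form memorizes the labels, then $M(p)\ne0$ for all $p$, so every limit point is singular. Otherwise $M(p)=0$ for some $p$, whose support has more than $D'$ elements by general position. For a limit point $B$, (2) and $\mu(B)\ge\mu_0$ force $x_i^\top(B-B_0)x_i=0$ on this support. Hence $B=B_0$. Cover's theorem in dimension $D'$ gives the probability. ∎

### A.4 Proof of Proposition 3.4

For the exponential loss, the flow in time $s$ is gradient ascent on $\bar\gamma=-\log\mathcal L$. Suppose that $\bar\gamma(0)>0$, and let $\varrho=\sqrt{w^2+b^2}$. Then
$$\varrho\varrho'=\sum_ip_im_i\ge\bar\gamma,\qquad\bar\gamma'\ge\varrho'^2\ge\varrho'\bar\gamma/\varrho.$$
So $\bar\gamma/\varrho$ is nondecreasing, and $\|\nabla\bar\gamma\|\ge\varrho'\ge\bar\gamma(0)/\varrho(0)$. Bounding the length of the path gives
$$\|W-W(0)\|_F\le\frac{\varrho(0)}{\bar\gamma(0)}\log\frac1{\mathcal L}.$$

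Give $W(0)$ the singular values $1$ and $\sqrt2R$, each with multiplicity $d/2$. With high probability, all $\|W(0)u_i\|^2$ are within a small constant of $a=(1+2R^2)/2$. Initialize $(w,b)=C\log n\cdot(1,-a(1+R^2)/2)$. Then $\bar\gamma(0)/\varrho(0)\ge c$.

A network without errors needs $\sigma_{\max}(W)<R\,\sigma_{\min}(W)$. This requires half of the singular values to move by a constant. By Mirsky's inequality, $\|W-W(0)\|_F\gtrsim\sqrt d$. ∎

## Appendix B. Proof of Theorem 3.3

We use standard Gaussian concentration and empirical process inequalities [27, 28]. Assertions about the sample hold with high probability. We condition on labels with $n_\pm\ge n/3$.

Write $u_i=g_i/\|g_i\|$ with independent standard Gaussian $g_i$, and set
$$\kappa=\sqrt{d/n},\qquad\rho_i=\frac{\|g_i\|^2}d,\qquad S_\pm=\frac1{n_\pm}\sum_{I_\pm}g_ig_i^\top,\qquad\Sigma_\pm=\frac{d\,S_\pm}{\operatorname{tr}S_\pm}.$$
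Then $\|S_\pm-I\|+\|\Sigma_\pm-I\|\lesssim\kappa$ and $\sum_i(\rho_i-1)^2\lesssim n/d$.

For $A\succeq0$ of trace one, define $q_A(u)=d\,u^\top Au$, and put
$$q_+(A)=\min_{I_+}q_A(u_i),\qquad q_-(A)=\max_{I_-}q_A(u_i).$$
The number $\langle\Sigma_\pm,A\rangle$ is the $\rho$-weighted class average of $q_A(u_i)$. So whenever $q_+(A)\ge q_-(A)$,
$$1-C\kappa\le\langle\Sigma_-,A\rangle\le q_-(A)\le q_+(A)\le\langle\Sigma_+,A\rangle\le1+C\kappa. \tag{8}$$

The matrix $\hat A=B^*/\operatorname{tr}B^*$ maximizes $q_+/q_-$. Comparison with $I/d$ shows that it satisfies (8). The limiting classifier is therefore $\operatorname{sign}(d\,x^\top\hat Ax-\theta)$, where $\theta=(R^2+1)/2+O(\kappa)$. Since $g_i^\top\hat Ag_i=\rho_iq_{\hat A}(u_i)$, we also have
$$\frac1{n_-}\sum_{I_-}\big|g_i^\top\hat Ag_i-q_-(\hat A)\big|\lesssim q_-(\hat A)-\langle\Sigma_-,\hat A\rangle+d^{-1/2}. \tag{9}$$

### B.1 From the Spectrum to Robustness

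**Lemma B.1.** *Let $A\succeq0$, $\operatorname{tr}A=1$, $\|A\|_F\le c$, and $|\theta-(R^2+1)/2|\le(R^2-1)/4$. Consider the classifier $\operatorname{sign}(d\,x^\top Ax-\theta)$.*

*(a) We have $\mathrm{err}\lesssim e^{-c/\|A\|_F}$, $\mathrm{err}_+\lesssim e^{-c/\|A\|_F^2}$, and $\mathrm{dist}_+\gtrsim1/(\sqrt d\,\|A\|_F)$.*

*(b) Let $P$ be an orthogonal projector of rank $k\le cd$, and put $A'=(I-P)A(I-P)$. If $\operatorname{tr}A'\le1/(100R^2)$, then $\mathrm{dist}_\pm\lesssim\sqrt{k/d}+\|A'\|_F^2$ and $\mathrm{err}_+\ge e^{-Ck}$.*

*Proof.* (a) Let $g$ be standard Gaussian. For fixed $t>0$, the lower tail of $g^\top Ag$ at $1-t$ is at most $e^{-t^2/(4\|A\|_F^2)}$. Its upper tail at $1+t$ is at most $2e^{-c_t/\|A\|_F}$. Concentration of $\|g\|^2/d$, together with $\|A\|_F^2\ge1/d$, gives the error bounds.

By convexity, every $x'$ satisfies
$$d\,x'^\top Ax'\ge R^2q_A(u)-2dR\,\|Au\|\,\|x'-Ru\|.$$
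For at least half of all $u$, we have $R^2q_A(u)\ge\theta+c$ and $\|Au\|\le2\|A\|_F/\sqrt d$. This gives the distance bound.

(b) On the outer sphere, move $Ru$ to $Ru'$, where $u'=(I-P)u/\|(I-P)u\|$. Then $\mathbb E\|u-u'\|\le\sqrt{2k/d}$. The variable $q_A(u')$ has mean at most $2\operatorname{tr}A'$ and variance $O(\|A'\|_F^2)$. So $Ru'$ is misclassified except with probability $O(\|A'\|_F^2)$. In the exceptional case, the distance to an error is at most $2R$.

For the inner sphere, note that $A$ has a unit eigenvector $v$ with eigenvalue at least $1/(2k)$. Every unit $u'$ with $\langle u',v\rangle^2\ge2R^2k/d$ is misclassified, and every unit vector is within $O(\sqrt{k/d})$ of such a point.

Finally, with probability at least $1/2$, both $\|(I-P)g\|^2\ge d/4$ and $\|A^{1/2}(I-P)g\|\le1/(4R)$. The vector $Pg$ is independent of these events. Rescaling its $k$-dimensional density gives
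$$\Pr\{\|A^{1/2}Pg\|\le1/(4R)\}\ge(8R)^{-k}\Pr\{\|A^{1/2}Pg\|\le2\}\ge\tfrac34(8R)^{-k}.$$
When all three events occur, $R^2q_A(g/\|g\|)\le1<\theta$. ∎

The next lemma says that a quadratic form which is nearly constant on the sample has small Frobenius norm.

**Lemma B.2.** *Let $h_1,\dots,h_N$ be independent standard Gaussian vectors, with $N\ge2d$. Fix $K\succ0$, $s>0$, and $\omega\ge s\sqrt{\|K^{-1}\|\operatorname{tr}(K^{-1})/N}$. With probability at least $1-C/(N\omega^2)$,*
$$\|A\|_F\lesssim\frac1N\sum_i|h_i^\top Ah_i-t|+\omega$$
*for all $t\in\mathbb R$ and all $A\succeq0$ with $\operatorname{tr}A\le2$ and $\langle K,A\rangle\le s$.*

*Proof.* For $j\le N'=\lfloor N/2\rfloor$, let $a_j,b_j=(h_{2j-1}\pm h_{2j})/\sqrt2$. These are independent standard Gaussian vectors, and $2a_j^\top Ab_j$ is the difference of the two quadratic values. Also $\mathbb E|a_1^\top Ab_1|\gtrsim\|A\|_F$. It therefore suffices to show that
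$$Z=\sup_A\Big(\mathbb E|a_1^\top Ab_1|-\frac1{N'}\sum_j|a_j^\top Ab_j|\Big)\lesssim\omega.$$

Let $\Xi=\sum_ja_jb_j^\top/N'$. Symmetrization and contraction give $\mathbb EZ\le2s\,\mathbb E\|K^{-1/2}\Xi K^{-1/2}\|$. For a standard Gaussian matrix $G$, Chevet's inequality states that $\mathbb E\|XGY\|\le\|X\|\|Y\|_F+\|X\|_F\|Y\|$. Applying it to the $b_j$ and then to the $a_j$ gives $\mathbb EZ\lesssim\omega$.

Replacing one pair by a fresh pair $(a,b)$ decreases $Z$ by at most $|a^\top Ab|/N'$, where $A$ is the original maximizer. The Efron–Stein inequality gives $\operatorname{Var}Z\le4/N'$, and Chebyshev's inequality finishes the proof. ∎

**Proof of Theorem 3.3(i).** Apply Lemma B.2 to the inner class with $K=I$ and $s=2$. By (8) and (9), $\|\hat A\|_F\lesssim\kappa$. Now apply Lemma B.1, with $P$ the projector onto the range of $\hat A$. Its rank is at most $\sqrt{2n}$ by Theorem 3.1. ∎

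### B.2 The Spectral Edge and Decoupling

Assume from now on the range of part (ii), and set
$$\ell=\log d,\qquad\delta=(n/d^2)^{2/5},\qquad r=\lceil d\delta^{3/2}\rceil,\qquad m=\lceil n/d\rceil.$$
These parameters satisfy
$$\kappa\le\delta,\qquad\ell^2\sqrt\delta\to0,\qquad\delta\ge d^{-2/9},\qquad r\ge d^{2/3},\qquad m/r\asymp\delta,\qquad r^{-1/2}\asymp\kappa\sqrt\delta.$$
Let $H=\Sigma_+-\Sigma_-$, $\lambda=\lambda_{\max}(H)$, $Q=\lambda I-H\succeq0$, and $K=Q/\kappa+\delta I$.

**Lemma B.3.** *We have $\lambda\asymp\kappa$. For all $j$, the $j$-th smallest eigenvalue of $K$ is of order $\delta+(j/d)^{2/3}$.*

*Proof.* We use the matrix models of [29]. With $N=n_\pm$, the spectrum of $NS_\pm$ has the law of the spectrum of $YY^\top$. Here $Y$ is lower bidiagonal, with independent diagonal entries $\chi_N,\dots,\chi_{N-d+1}$ and subdiagonal entries $\chi_{d-1},\dots,\chi_1$. The spectrum of a GOE matrix with unit off-diagonal variance has the law of the spectrum of a symmetric tridiagonal $X$, with diagonal entries $\mathcal N(0,2)$ and subdiagonal entries $\chi_{d-1},\dots,\chi_1$.

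Use the same subdiagonal in both models. Since every $\chi_j$ that occurs is $\sqrt j+O(\sqrt\ell)$, comparing the three diagonals gives
$$\|N^{-1}YY^\top-I-N^{-1/2}X\|\lesssim\kappa^2+\kappa\sqrt{\ell/d}\lesssim\kappa\delta.$$
Conjugate both matrices by the same independent Haar orthogonal matrix, and do this independently for the two classes. As $\operatorname{tr}S_\pm/d=1+O(\sqrt{\ell/(nd)})$, this couples $H$ within $O(\kappa\delta)$ of $(1/n_++1/n_-)^{1/2}$ times a GOE matrix.

By rigidity [30], all eigenvalues of that GOE matrix, divided by $\sqrt d$, are within $d^{-1/2}$ of the corresponding semicircle quantiles. The $j$-th quantile from the top is $2-\Theta((j/d)^{2/3})$. ∎

Let the columns of $V\in\mathbb R^{d\times r}$ be the leading $r$ unit eigenvectors of $H$, divided by $\sqrt r$. Then
$$\|V\|_F=1,\qquad\|Q\|\lesssim\kappa,\qquad\langle Q,VV^\top\rangle\lesssim\kappa\delta. \tag{10}$$

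The matrix $V$ depends on the data, so we decouple the two. The matrix with rows $g_i$, $i\in I_\pm$, equals $\sqrt{n_\pm}\,O_\pm S_\pm^{1/2}$, where $O_\pm$ is a uniform orthonormal frame independent of $S_\pm$. Replace $S_\pm$ by an independent copy $S'_\pm$, and call the resulting rows $g_i'$. They are independent standard Gaussian vectors, independent of $(S_+,S_-)$, and
$$g_i=T_\pm g_i'\quad(i\in I_\pm),\qquad T_\pm=S_\pm^{1/2}(S_\pm')^{-1/2},\qquad\|T_\pm-I\|\lesssim\kappa. \tag{11}$$

Put $z_i=V^\top g_i$ and $z_i'=V^\top g_i'$. The variables $r\|z_i'\|^2$ are independent $\chi_r^2$ variables. Each row of $O_\pm$ is distributed as $d$ coordinates of a uniform unit vector in $\mathbb R^{n_\pm}$, and the singular values of $V^\top S_\pm^{1/2}$ are $r^{-1/2}(1+O(\kappa))$. Hence, uniformly in $i$,
$$\|z_i\|^2,\ \|z_i'\|^2,\ \rho_i=1+O(\kappa+\sqrt{\ell/r})=1+o(\sqrt\delta),\qquad\sum_i(\|z_i'\|^2-\rho_i)^2\lesssim n/r. \tag{12}$$

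Let $k=\lfloor cd/\ell\rfloor$ with $c$ small, and let $G_J$ and $G_J'$ have rows $g_i$ and $g_i'$ for $i\in J$. A union bound over index sets gives
$$\text{all singular values of }G_J\text{ and }G_J'\text{ lie in }[\sqrt d/2,\,2\sqrt d]\text{ whenever }|J|\le2k. \tag{13}$$

For $\xi\in\mathbb R^n$ and $E\in\mathbb R^{d\times r}$, define the norms
$$N(\xi)=\sqrt d\,\|\xi\|_2+d\|\xi\|_\infty+\Big|\sum_{I_+}\xi_i\Big|+\Big|\sum_{I_-}\xi_i\Big|,\qquad[E]=\max\{\|E\|_F,\sqrt m\,\|E\|\}.$$
Note that $[V]=1$.

**Lemma B.4.** *For all $\xi$, $E$ and $F$,*
$$\Big|\sum_i\xi_i\langle E^\top g_i,F^\top g_i\rangle\Big|\lesssim N(\xi)[E][F].$$
*The same holds for the $g_i'$. Replacing $g_i$ by $g_i'$ changes the sum by $O(\kappa N(\xi)[E][F])$.*

*Proof.* Let $\Delta=\sum_i\xi_ig_ig_i^\top$. The singular values of $EF^\top$ have sum at most $[E][F]$, and each is at most $[E][F]/m$. By von Neumann's trace inequality, it suffices to bound the average of the $m$ largest singular values of $\Delta$. This average is the maximum of $\langle\Delta,UU'^\top\rangle/m$ over $d\times m$ matrices $U,U'$ of operator norm at most one.

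Fix $\xi$, $U$ and $U'$. The mean has absolute value at most $|\sum_i\xi_i|$. By the Hanson–Wright inequality, except with probability $2e^{-C_1n}$, the deviation is at most a constant (depending on $C_1$) times
$$\sqrt{n/m}\,\|\xi\|_2+(n/m)\|\xi\|_\infty\le N(\xi).$$
Take $1/4$-nets of the three unit balls. There are at most $9^{n+2dm}\le9^{5n}$ triples, so a union bound with $C_1$ large proves the first two claims. For the last claim, apply the bound to each class separately and use (11). ∎

**Lemma B.5.** *For every $J$ of size $k$ and every $\xi$ supported outside $J$, there is an $F$ with $[F]\le2$, $G_JF=0$, and*
$$\sum_i\xi_i\langle F^\top g_i,z_i\rangle\ge c\sqrt d\,\|\xi\|_2-C\ell\sqrt\delta\,N(\xi).$$

*Proof.* Fix $J$ and $\xi$ with $N(\xi)=1$. Condition on $V$, on all $z_i'$, and on $G_J'$. Let $\Pi$ project onto the orthogonal complement of the columns of $V$ and the rows of $G_J'$. Its rank is at least $d/2$. Define
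$$\Gamma=\sum_i\xi_i\,\Pi g_i'\,z_i'^\top,\qquad f_J(\xi)=\max\{\langle F',\Gamma\rangle:\ [F']\le1,\ \Pi F'=F'\}.$$
In an orthonormal basis of the range of $\Pi$, the rows of $\Gamma$ are independent Gaussian vectors with covariance $\Omega=\sum_i\xi_i^2z_i'z_i'^\top$.

By (12) and (13), we may assume that every $\|z_i'\|^2\ge1/2$, and that any $k$ of the $z_i'$ form a matrix of norm at most $2\sqrt{d/r}$. This event is determined by the $z_i'$ and does not depend on $J$ or $\xi$. Sorting the coordinates of $\xi$ by magnitude into blocks of size $k$ gives
$$\operatorname{tr}\Omega\ge\tfrac12\|\xi\|_2^2,\qquad\|\Omega\|\le\frac{4d}r\Big(\|\xi\|_\infty^2+\frac{\|\xi\|_2^2}k\Big)\lesssim\frac\ell{dr}.$$

Choosing $F'=\Gamma/[\Gamma]$ shows that $f_J(\xi)\ge\|\Gamma\|_F-\sqrt m\,\|\Gamma\|$. Therefore
$$\mathbb Ef_J(\xi)\ge c\sqrt{d\operatorname{tr}\Omega}-2\sqrt{md\|\Omega\|}\ge c\sqrt d\,\|\xi\|_2-C\sqrt{\ell\delta}.$$
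As a function of $\Gamma$, $f_J$ is $1$-Lipschitz in Frobenius norm. Except with probability $e^{-C_1n\ell}$, it falls below its mean by at most $\sqrt{2C_1n\ell\|\Omega\|}\lesssim\ell\sqrt\delta$.

Take a union bound over $J$ and over a $1/d$-net of the $N$-unit sphere of vectors supported outside $J$. There are $e^{O(n\ell)}$ choices. By Lemma B.4, $f_J$ is $O(1)$-Lipschitz for $N$. This proves the desired inequality for all $J$ and $\xi$, with $g_i'$, $z_i'$ and a maximizer $F'$ in place of $g_i$, $z_i$ and $F$.

Finally, put $F=F'-G_J^+G_JF'$, where $G_J^+$ is the pseudoinverse. Then $G_JF=0$. Since $G_J'F'=0$, (11) and (13) give $[F-F']\lesssim\kappa$. By Lemma B.4, returning to $F$ and $g_i$ costs only $O(\kappa)$. ∎

### B.3 The Optimal Margin

Averaging within each class shows that $q_+(A)-q_-(A)\le\lambda$. The key estimate is that enforcing every individual constraint loses only a fraction $O(\delta)$ of this value.

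**Proposition B.6.** *Some $A\succeq0$ of trace one satisfies $q_+(A)-q_-(A)\ge\lambda-C\kappa\delta$.*

*Proof.* By the minimax theorem, the maximum of $q_+-q_-$ equals
$$\min_\pi\lambda_{\max}\Big(\sum_iy_i\pi_i\,g_ig_i^\top/\rho_i\Big),$$
where $\pi$ is a probability vector on each class. The choice $\pi_i\propto\rho_i$ gives $H$. Every other choice gives $H+\Delta$, where
$$\Delta=\sum_i\xi_ig_ig_i^\top,\qquad\sum_{I_+}\xi_i\rho_i=\sum_{I_-}\xi_i\rho_i=0. \tag{14}$$
We must show that $\lambda_{\min}(Q-\Delta)\lesssim\kappa\delta$, and we may assume that $Q-\Delta\succeq0$.

Order the indices so that $|\xi_1|\ge|\xi_2|\ge\cdots$. Let $\xi_{>j}$ denote $\xi$ with its first $j$ entries set to zero, and put
$$a_1=\sum_{i\le2k}|\xi_i|,\qquad a_2=\sqrt d\,\|\xi_{>k}\|_2.$$
By (14) and $\sum_i(\rho_i-1)^2\lesssim n/d\le d$, the class sums of $\xi_{>k}$ and $\xi_{>2k}$ are $O(a_1+a_2)$. Also $\|\xi_{>k}\|_\infty\le a_1/k$ and $\|\xi_{>2k}\|_\infty\le a_2/\sqrt{dk}$. Hence
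$$N(\xi_{>k})\lesssim\ell a_1+a_2,\qquad N(\xi_{>2k})\lesssim a_1+\sqrt\ell\,a_2. \tag{15}$$

By (14), $\langle\Delta,VV^\top\rangle=\sum_i\xi_i(\|z_i\|^2-\rho_i)$. Bound the first $k$ terms using (12). In the remaining terms, replace $z_i$ by $z_i'$, which costs $O(\kappa N(\xi_{>k}))$ by Lemma B.4, and then apply Cauchy–Schwarz and (12). Since $\kappa\ell=o(\sqrt\delta)$, we obtain
$$|\langle\Delta,VV^\top\rangle|\lesssim o(\sqrt\delta)\,a_1+\sqrt\delta\,a_2. \tag{16}$$

For any $E$, we have $\langle Q-\Delta,(V+E)(V+E)^\top\rangle\ge0$. Expanding, and using $Q\succeq0$, (10) and (16), gives
$$\sum_i\xi_i\big(2\langle z_i,E^\top g_i\rangle+\|E^\top g_i\|^2\big)\lesssim\kappa\delta+\kappa\|E\|_F^2+o(\sqrt\delta)\,a_1+\sqrt\delta\,a_2. \tag{17}$$
We apply (17) twice.

*Large coordinates.* Let $J=\{1,\dots,2k\}$ and
$$E=\sqrt\delta\,G_J^+\operatorname{diag}(\operatorname{sign}\xi_J)\,G_JV.$$
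Then $E^\top g_i=\sqrt\delta\operatorname{sign}(\xi_i)z_i$ on $J$, so these indices contribute at least $\sqrt\delta\,a_1/2$ to the left side of (17). By (12) and (13), $\|E\|_F\lesssim\sqrt{\delta/\ell}$ and $\|E\|\le4\sqrt{\delta/r}$. Thus $[E]\lesssim\sqrt{\delta/\ell}$. By Lemma B.4 and (15), the other indices contribute $O(\sqrt{\delta/\ell}\,a_1+\sqrt\delta\,a_2)$. Absorbing the small multiples of $a_1$ yields
$$a_1\lesssim a_2+\kappa\sqrt\delta. \tag{18}$$

*Small coordinates.* Apply Lemma B.5 to $J=\{1,\dots,k\}$ and $\xi_{>k}$, and take $E=C_2\sqrt\delta\,F$ for a constant $C_2\ge1$. The first $k$ terms of (17) vanish. By Lemmas B.4 and B.5, its left side is at least
$$2cC_2\sqrt\delta\,a_2-CC_2^2\,\ell\delta\,N(\xi_{>k}).$$
By (15), (18) and $\ell^2\sqrt\delta\to0$, the subtracted term is $o(\sqrt\delta)(a_2+\kappa\sqrt\delta)$. By (18), the right side of (17) is at most $CC_2^2\kappa\delta+C\sqrt\delta\,a_2$, with $C$ independent of $C_2$. Fixing $C_2$ large gives $a_2\lesssim\kappa\sqrt\delta$.

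Now (10), (16) and (18) give $\lambda_{\min}(Q-\Delta)\le\langle Q-\Delta,VV^\top\rangle\lesssim\kappa\delta$. ∎

### B.4 Proof of Theorem 3.3(ii)

Whenever (8) holds, $q_+/q_--1=q_+-q_-+O(\kappa^2)$. This applies both to $\hat A$ and to the matrix in Proposition B.6. Since $\hat A$ maximizes the ratio and $\kappa\le\delta$, we get $q_+(\hat A)-q_-(\hat A)\ge\lambda-C\kappa\delta$. Equivalently,
$$\langle Q,\hat A\rangle+\big(\langle\Sigma_+,\hat A\rangle-q_+(\hat A)\big)+\big(q_-(\hat A)-\langle\Sigma_-,\hat A\rangle\big)\lesssim\kappa\delta. \tag{19}$$
All three terms are nonnegative. In particular, $\langle K,\hat A\rangle\lesssim\delta$.

*The trace is concentrated on $O(r)$ directions.* Let $P$ project onto the leading $C_3r$ eigenvectors of $H$, for a large integer constant $C_3$. By Lemma B.3, $K\succeq cC_3^{2/3}\delta\,(I-P)$. Hence
$$\operatorname{tr}((I-P)\hat A)\le CC_3^{-2/3}\le1/(100R^2).$$
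It follows that $\|\hat A\|_F\ge\operatorname{tr}(P\hat A)/\sqrt{C_3r}\gtrsim r^{-1/2}$.

*The Frobenius norm is $O(r^{-1/2})$.* By Lemma B.3, $\|K\|\lesssim1$, $\|K^{-1}\|\lesssim1/\delta$, and $\operatorname{tr}K^{-1}\lesssim\sum_j(d/j)^{2/3}\lesssim d$. Put $\tilde A=T_-^\top\hat AT_-$. By (11), $\operatorname{tr}\tilde A\le2$ and
$$\langle K,\tilde A\rangle\le2\langle K,\hat A\rangle+2\|K\|\|T_--I\|^2\lesssim\delta.$$

The $g_i'$ are independent of $K$. We may therefore apply Lemma B.2 to $(g_i')_{i\in I_-}$, conditionally on $K$, with $s\asymp\delta$ and $\omega\asymp\kappa\sqrt\delta$. Its failure probability is $O(1/(d\delta))=o(1)$. Since $g_i'^\top\tilde Ag_i'=g_i^\top\hat Ag_i$, (9) and (19) give
$$\|\hat A\|_F\lesssim\|\tilde A\|_F\lesssim\kappa\delta+d^{-1/2}+\kappa\sqrt\delta\lesssim r^{-1/2}.$$

Thus $\|\hat A\|_F^{-2}\asymp r\asymp n^{3/5}d^{-1/5}$. Both parts of Lemma B.1 now apply, and $1/r\le\sqrt{r/d}$. They give $\log(1/\mathrm{err}_+)\asymp r$ and
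$$\mathrm{dist}\asymp\mathrm{dist}_+\asymp\sqrt{r/d}\asymp(n/d^2)^{3/10}.\qquad∎$$
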